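# The Gaussian CEO Problem with No-Signaling and Entangled Encoders

Claude

*Autonomous unpublished manuscript*

*Abstract*—Each of $n$ observers sees a Gaussian source of variance $\sigma_\theta^2$ in independent Gaussian noise of a common variance $\sigma^2$. They describe blocks of samples to an estimator at a total rate of $R$ nats per source symbol. In the classical CEO problem each message is a function of the local samples and of shared randomness. We assume only that the observers cannot signal to one another. We find the minimal mean squared error (MSE) in closed form for every $n$ and every $R\ge\sigma^2/\sigma_\theta^2-1$, and hence at all rates when $\sigma_\theta\ge\sigma$. With unlimited observers the MSE decays as $\sigma^2/R^2$, against the classical $\sigma^2/(2R)$. In the same range, the formula determines the rate needed by observers who share quantum entanglement and send classical messages to a classical estimator, to within $0.443$ bit per observer.

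## I. DISTRIBUTED ESTIMATION WITHOUT SIGNALING

Consider $n$ observers who cannot communicate, each holding a noisy sample of an unknown mean and reporting one bit about it. By a comparison with the CEO problem, the MSE is asymptotically at least $4\sigma^2/(3n)$, even with coding over long blocks of independent means [1, Prop. 1], [2]. The constant $4/3$ is smaller than the constant $\pi/2$ of adaptive one-bit estimation. In [1] this is read as evidence that the loss comes from the strict bit constraint and the absence of blocks, and not from the separation of the observers.

This raises the question of how much the separation itself costs. The CEO model expresses it by making the messages conditionally independent given the samples and the shared randomness, so that the quantization errors add up. The absence of communication implies only something weaker: the joint law of any group of messages does not depend on the samples outside that group. This is the *no-signaling* condition [3].

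We solve the CEO problem of [1] under this condition, for sum-rates above an explicit threshold that vanishes when $\sigma_\theta\ge\sigma$. The optimal quantization errors are negatively correlated, as in multiple description coding, a connection suggested in [1]. Subsection A states the result, Subsection B proves the lower bound, and Subsection C attains it. Subsection D gives a quantum scheme with a bounded rate loss per observer.

### A. The CEO Problem for Three Classes of Encoders

Logarithms are natural. For a block length $k$, the $i$th observer holds

$$X_i=\theta+Z_i,\qquad \theta\sim\mathcal N(0,\sigma_\theta^2I_k),\qquad Z_i\sim\mathcal N(0,\sigma^2I_k), \tag{1}$$

where $\theta,Z_1,\ldots,Z_n$ are independent. A code consists of a public random variable $W$ independent of these, a conditional law $P(m|x,w)$ of the messages $M=(M_1,\ldots,M_n)$ over finite alphabets $\mathcal M_i$, and an estimator $\widehat\theta(M,W)$. Its sum-rate is $k^{-1}\sum_i\log|\mathcal M_i|$ and its distortion is $k^{-1}\mathbb E|\theta-\widehat\theta|^2$. We write $M_S$ for the messages indexed by a set $S$, and $M_{-i}$ for all but the $i$th. A code is

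- *local* if $P(m|x,w)=\prod_iP_i(m_i|x_i,w)$;
- *entangled* if $P(m|x,w)=\langle\psi,\bigotimes_iE_i(m_i|x_i,w)\psi\rangle$, where $\psi$ is a unit vector in a tensor product of $n$ Hilbert spaces and $E_i(\cdot|x_i,w)$ is a measurement on the $i$th factor;
- *no-signaling* if, for each $i$, the sum $\sum_{m_i}P(m|x,w)$ does not depend on $x_i$.

Each class contains the one before it. Let $D_{\rm loc}(R)\ge D_{\rm ent}(R)\ge D_{\rm ns}(R)$ be the infimal distortions over all $k$ and all codes of sum-rate at most $R$ in the three classes.

The last class also has a classical meaning. It describes a central encoder that stores one record per observer, in such a way that deleting a record removes all dependence on that observer's samples.

Put $s=\sigma_\theta^2/\sigma^2$ and $b=1+ns$. It is convenient to parametrize the distortion by $c\ge0$ as

$$D(c)=\sigma^2\,\frac{s(1+c)}{b+c}=\sigma^2\left(\frac sb+\frac{ns^2}{b^2}\cdot\frac{bc}{b+c}\right), \tag{2}$$

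so that $D(0)$ is the MSE from unquantized samples. The local problem was introduced in [4], [5] and solved in [6]–[8]. The minimal sum-rate at distortion $D(c)$ is

$$R_{\rm loc}(c)=\frac n2\log\left(1+\frac1c\right)+\frac12\log\frac{b+c}{1+c}, \tag{3}$$

which is the expression used in [1].

Later work on estimation under bit constraints, such as [9]–[11], also concerns classical encoders. Nonlocal correlations are known to help in computing a bit of a sum under a promise [12] and over multiple access channels [13], [14]. Entanglement has also been used to transmit sums over quantum links [15] and to reduce physical noise in sensor networks [16]. We are not aware of a previous determination of the Gaussian CEO sum-rate for encoders that share nonlocal correlations.

For $\rho>0$ define

$$R^\star(\rho)=\frac12\log\left[\left(1+\frac\rho n\right)^{2n-1}\left(\frac1{1+\rho}+\frac\rho n+\frac{\rho\,\sigma_\theta^2}{\sigma^2}\right)\right], \tag{4}$$

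$$\frac1{D^\star(\rho)}=\frac1{\sigma_\theta^2}+\frac1{\sigma^2}\left(\frac1n+\frac1{\rho(1+\rho)}\right)^{-1}. \tag{5}$$

Since $(1+\rho/n)^n/(1+\rho)$ is nondecreasing, $R^\star$ increases strictly from $0$ to $\infty$. The function $D^\star$ is strictly decreasing.

**Theorem 1:** Let $n\ge1$, let $R>0$ satisfy $R\ge\sigma^2/\sigma_\theta^2-1$, and let $\rho$ solve $R^\star(\rho)=R$. Then

$$D_{\rm ns}(R)=D^\star(\rho).$$

This value is approached by codes that give all observers the same rate.

In all proofs we scale so that $\sigma=1$.

*Proof:* We use the lower bound of Theorem 3 and the codes of Theorem 7, both proved below. Set

$$v=\frac n\rho,\qquad c=\frac n{\rho(1+\rho)}. \tag{6}$$

Then $D^\star(\rho)=D(c)$ and

$$R^\star(\rho)=n\log\left(1+\frac\rho n\right)+\frac12\log\frac{b+c}{1+v}. \tag{7}$$

Let $\rho_0=1/s-1$. If $\rho_0>0$, then $R^\star(\rho_0)=n\log(1+\rho_0/n)\le\rho_0\le R$. Hence $\rho\ge\rho_0$ in all cases.

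Apply Theorem 3 with

$$y_0=\frac1{1+\rho},\qquad y_1=1+\frac n{1+\rho}=1+v-c.$$

The requirement $y_1\le b$ is exactly $\rho\ge\rho_0$. The constants of that theorem are $A=n+\rho$ and $\Delta=\rho^2/(n+\rho)$, so its bound equals (7). Thus distortion at most $D^\star(\rho)$ requires sum-rate at least $R^\star(\rho)$.

The same holds for every larger value of $\rho$, so distortion below $D^\star(\rho)$ requires sum-rate above $R$. Conversely, Theorem 7 with parameters increasing to $\rho$ gives $D_{\rm ns}(R)\le D^\star(\rho)$. $\square$

**Corollary 2:** Fix $\sigma$ and $\sigma_\theta$. For each fixed rate $r>0$ per observer, as $n\to\infty$,

$$D_{\rm ns}(nr)=D(0)+\frac{(1+o(1))\,\sigma^2}{(e^r-1)^2\,n^2}.$$

Moreover,

$$\lim_{R\to\infty}R^2\lim_{n\to\infty}D_{\rm ns}(R)=\sigma^2.$$

*Proof:* Theorem 1 eventually applies in both limits. If $R^\star(\rho)=nr$, then $\rho/n\to e^r-1$. Hence $nc\to(e^r-1)^{-2}$, and (2) gives the first claim.

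For fixed $R$, the parameter $\rho$ converges as $n\to\infty$ to the solution of

$$R=\rho+\frac12\log\left(\frac1{1+\rho}+s\rho\right).$$

The distortion converges to $(1/s+\rho(1+\rho))^{-1}$. Finally, $\rho/R\to1$ as $R\to\infty$. $\square$

For local codes, the excess distortion in the first limit is asymptotic to $\sigma^2/((e^{2r}-1)n)$. In the second limit their distortion is asymptotic to $\sigma^2/(2R)$, as conjectured in [5] and proved in [6]. Both classical laws therefore depend on conditional independence, and neither follows from the absence of communication alone.

### B. Lower Bound from Leaving Out One Message

The classical converse bounds the information in all messages by the sum of the information in each. This step fails for no-signaling codes, whose messages may be useless separately and informative together. We instead bound what is lost when one message is withheld.

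The auxiliary Gaussian observation in the proof follows Ozarow [17] and Wagner and Anantharam [18]. Estimation-theoretic converses for local codes were developed in [19]. The next bound holds at every block length, including $k=1$, and for all values of $\sigma_\theta$ and $\sigma$.

**Theorem 3:** Let $c>0$ and $0<y_0<y_1\le b$, and put

$$A=n-1+\frac1{y_0},\qquad \Delta=\frac1{y_0+c}-\frac1{y_1+c}.$$

Every no-signaling code with distortion at most $D(c)$ satisfies

$$\frac1kH(M|W)\ \ge\ \frac12\log\frac{b+c}{y_1+c}-n\log\left(1-\sqrt{\frac\Delta A}\right).$$

*Proof:* For random vectors in $\mathbb R^k$, write $\langle F,F'\rangle=k^{-1}\mathbb E[F\cdot F']$ and $\|F\|^2=\langle F,F\rangle$. Let

$$T=\frac1{\sqrt n}\sum_iX_i,\qquad Y_i=X_i-\frac T{\sqrt n}.$$

Then $T\sim\mathcal N(0,bI_k)$ is independent of $(Y_1,\ldots,Y_n)$. Also $\sum_iY_i=0$ and $\mathrm{Cov}(Y_i,Y_j)=(\delta_{ij}-1/n)I_k$.

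Let $(B_t)_{0\le t\le b}$ be a standard Brownian motion in $\mathbb R^k$ with $B_b=T$, whose bridge is independent of $(\theta,X,M,W)$. For $0<y\le b$ define

$$G_y=(B_{b-y},W),\qquad \xi=\frac{T-B_{b-y}}y,$$

where we suppress the dependence of $\xi$ on $y$. Given $G_y$, the vector $T$ has covariance $yI_k$. Put

$$g(y)=\big\|\mathbb E[\xi|M,G_y]\big\|^2,\qquad g_i(y)=\big\|\mathbb E[\xi|M_{-i},G_y]\big\|^2,$$

$$\beta(y)=\sum_i\big\|\mathbb E[Y_i|M,G_y]\big\|^2.$$

By the chain rule,

$$H(M|G_{y_1})\ \ge\ \sum_iH(M_i|M_{-i},G_{y_1})=\sum_i\big[H(M|G_{y_1})-H(M_{-i}|G_{y_1})\big].$$

Since $G_b$ is equivalent to $W$, Lemma 4 below gives

$$\frac1kH(M|W)\ \ge\ \frac12\int_{y_1}^bg\,dy+\frac12\int_{y_0}^{y_1}\sum_i(g-g_i)\,dy+\frac1k\sum_iH(M_i|M_{-i},G_{y_0}). \tag{8}$$

We bound the three terms using Lemmas 5 and 6. Let $\bar g(y)=1/(y+c)$, $\beta_0=\beta(y_0)$ and $z=\bar g(y_0)+\beta_0$.

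As $g\ge\bar g$, the first term is at least $\frac12\log\frac{b+c}{y_1+c}$.

The function $g^2/(g+\beta)$ increases in $g$ and decreases in $\beta$. Since $\bar g'=-\bar g^2$, the second term is at least

$$\frac n2\int_{y_0}^{y_1}\frac{\bar g^2}{\bar g+\beta_0}\,dy=-\frac n2\log\left(1-\frac\Delta z\right).$$

The third term is at least $-\frac n2\log(1-z/A)$. Here $\Delta<z<A$. The theorem now follows from

$$\left(1-\frac\Delta z\right)\left(1-\frac zA\right)=1+\frac\Delta A-\left(\frac\Delta z+\frac zA\right)\le\left(1-\sqrt{\frac\Delta A}\right)^2. \qquad\square$$

It remains to establish the three lemmas. Only the last uses the no-signaling condition.

**Lemma 4:** For every set $S$ and $0<y'\le y''\le b$,

$$H(M_S|G_{y''})-H(M_S|G_{y'})=\frac k2\int_{y'}^{y''}\big\|\mathbb E[\xi|M_S,G_y]\big\|^2dy.$$

**Lemma 5:** The function $\beta$ is nonincreasing, and $g(y)\ge1/(y+c)$ for $0<y\le b$.

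**Lemma 6:** For $0<y\le b$ we have $g+\beta<n-1+1/y$, and

$$\sum_i(g-g_i)\ \ge\ \frac{ng^2}{g+\beta}, \tag{9}$$

$$\frac1k\sum_iH(M_i|M_{-i},G_y)\ \ge\ -\frac n2\log\left(1-\frac{g+\beta}{n-1+1/y}\right). \tag{10}$$

*Proof of Lemma 4:* For $y<b$,

$$\frac b{b-y}B_{b-y}=T+\lambda^{-1/2}N,\qquad \lambda=\frac1y-\frac1b, \tag{11}$$

where $N$ is standard Gaussian and independent of $(T,M,W)$. Therefore

$$I(M_S;B_{b-y}|W)=I(T;B_{b-y}|W)-I(T;B_{b-y}|M_S,W).$$

The I-MMSE identity [20] states that, for any input of finite second moment, the derivative in $\lambda$ of the mutual information across the channel (11) is half the minimal MSE. For the two terms on the right, these errors are $ky$ and

$$k\big\|T-\mathbb E[T|M_S,G_y]\big\|^2=k\left(y-y^2\big\|\mathbb E[\xi|M_S,G_y]\big\|^2\right). \tag{12}$$

Subtract, use $d\lambda=-dy/y^2$, and integrate. $\square$

*Proof of Lemma 5:* For $y<y'$, the variable $G_{y'}$ is conditionally independent of $(X,M)$ given $G_y$. Hence $\mathbb E[Y_i|M,G_y]=\mathbb E[Y_i|M,G_y,G_{y'}]$, and Jensen's inequality gives $\beta(y')\le\beta(y)$.

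Next, $\mathbb E[\theta|X]=(s\sqrt n/b)T$, and the residual is independent of $(X,M,W)$. The distortion is thus at least

$$\frac sb+\frac{ns^2}{b^2}\big\|T-\mathbb E[T|M,W]\big\|^2.$$

Comparing with (2) gives $\|T-\mathbb E[T|M,W]\|^2\le bc/(b+c)$.

The two estimates $\mathbb E[T|M,W]$ and (11) of $T$ have orthogonal errors. A suitable convex combination of them therefore has squared error at most

$$\left(\frac1b+\frac1c+\lambda\right)^{-1}=\frac{yc}{y+c}.$$

For $y=b$ the first estimate alone achieves this. By (12), $y-y^2g(y)\le yc/(y+c)$, which is the claim. $\square$

*Proof of Lemma 6:* Let $\xi_i=Y_i+\xi/\sqrt n$. This Gaussian vector is uncorrelated with $B_{b-y}$, and $\mathrm{Cov}(\xi_i,X_j)=\delta_{ij}I_k$. It is therefore independent of $(X_{-i},G_y)$.

By no-signaling, the conditional law of $M_{-i}$ given $(X,G_y)$ depends only on $(X_{-i},W)$. Consequently

$$\xi_i\ \text{ is independent of }\ (M_{-i},G_y). \tag{13}$$

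Let hats denote conditional expectation given $(M,G_y)$. Since $\sum_i\widehat Y_i=0$,

$$\sum_i\widehat\xi_i=\sqrt n\,\widehat\xi,\qquad \sum_i\|\widehat\xi_i\|^2=g+\beta. \tag{14}$$

Put $L_i=\widehat\xi-\mathbb E[\xi|M_{-i},G_y]$, so that $\|L_i\|^2=g-g_i$. By (13), $\widehat\xi_i$ is orthogonal to every square-integrable function of $(M_{-i},G_y)$. Hence

$$\sum_i\langle L_i,\widehat\xi_i\rangle=\sum_i\langle\widehat\xi,\widehat\xi_i\rangle=\sqrt n\,g.$$

The Cauchy–Schwarz inequality and (14) give (9).

Using (13) again, and then the Gaussian rate-distortion bound,

$$H(M_i|M_{-i},G_y)\ \ge\ I(\xi_i;M_i|M_{-i},G_y)=I(\xi_i;M,G_y)\ \ge\ -\frac k2\log\left(1-\frac{\|\widehat\xi_i\|^2}{\|\xi_i\|^2}\right).$$

The left side is finite, so $\|\widehat\xi_i\|<\|\xi_i\|$. We have $n\|\xi_i\|^2=n-1+1/y$ for every $i$. The strict inequality and (10) now follow from (14) and the convexity of $t\mapsto-\log(1-t)$. $\square$

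### C. Estimation from Correlated Quantization Errors

We now attain the bound. Fix $\rho$, and take $v$ and $c$ from (6). Let $\Sigma$ be the $n\times n$ matrix with eigenvalue $c$ on the all-ones vector and eigenvalue $v$ on its orthogonal complement. For a single source symbol, consider

$$U=X+Q,\qquad Q\sim\mathcal N(0,\Sigma)\ \text{ independent of }(\theta,X).$$

The linear estimator $\ell(U)=\frac s{b+c}\sum_iU_i$ has MSE $D(c)=D^\star(\rho)$. The conditional variance of one error given the others is

$$\gamma=\left(\frac1{nc}+\frac{n-1}{nv}\right)^{-1}=\frac{1+v}{(1+\rho/n)^2}.$$

The covariance of $U$ has determinant $(b+c)(1+v)^{n-1}$. With $h$ denoting differential entropy, (7) becomes

$$R^\star(\rho)=h(U)-\frac n2\log(2\pi e\gamma)=h(U)-\sum_ih(Q_i|Q_{-i}). \tag{15}$$

Independent errors, that is $v=c$, would turn the right side of (15) into (3). Negatively correlated test channels are used for multiple descriptions in [17], [21], and they appear in [18] as examples for which the Berger–Tung outer bound is loose. Our task is to realize one at the rate (15) while keeping the no-signaling condition exact for every input.

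**Theorem 7:** For every $\rho>0$ and $R>R^\star(\rho)$, we have $D_{\rm ns}(R)\le D^\star(\rho)$, using equal rates for all observers.

Two elementary facts are used here and in Subsection D. First, for an exchangeable vector the terms of the chain rule are nonincreasing. Hence

$$h(U_S|U_{S^c})\le\frac{|S|}n\,h(U), \tag{16}$$

and likewise for discrete entropy.

Second, it suffices to construct, for small $\delta$ and large $k$, codes of sum-rate at most $R$ for which

$$\mathbb P\left(k^{-1}|\theta-\widehat\theta|^2>D^\star(\rho)+2\delta\right)\le\delta. \tag{17}$$

Indeed, project $\widehat\theta$ onto the ball of radius $2\sqrt{ks}$. This does not increase the error when $\theta$ is in the ball, an event of probability tending to one. The normalized squared error then has a second moment bounded in $k$, so the distortion is at most $D^\star(\rho)+O(\sqrt\delta)$.

*Proof:* The construction has four steps.

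*1) Discretization:* Round each coordinate of $X$ and $Q$ to a grid of step $t$, and clip it to a large symmetric range. Call the results $\bar X$ and $\bar Q$. Put $\bar U=\bar X+\bar Q$ and $H_0=H(\bar Q_1|\bar Q_{-1})$.

Without clipping, $H_0\ge\frac12\log(2\pi e\gamma)-\log t$, and the clipped entropies converge to the unclipped ones as the range grows. Adding independent uniform noise on a grid cell shows that

$$H(\bar U)+n\log t\le\frac12\log\det\left(2\pi e\left(\mathrm{Cov}(\bar U)+\frac{t^2}{12}I_n\right)\right).$$

For small $t$ and a large range we therefore have $H_0>2\delta$ and

$$H(\bar U)-nH_0\le R^\star(\rho)+\delta,\qquad \mathbb E(\theta-\ell(\bar U))^2\le D^\star(\rho)+\delta. \tag{18}$$

From now on these maps act on blocks symbol by symbol.

*2) Codebooks:* Let $\mathcal T$ be a joint type class of length $k$ whose type converges to the law of $\bar Q$. Let $f$ be the uniform law on $\mathcal T$, with marginals $f_S$. Each nonempty section

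$$\mathcal T_i(q_{-i})=\{q_i:(q_i,q_{-i})\in\mathcal T\}$$

is a conditional type class. For large $k$ it has at least $e^{k(H_0-\delta)}$ elements.

Form codebooks $\mathcal C_1,\ldots,\mathcal C_n$ by including each word over the alphabet of $\bar U_i$ independently with probability $p=e^{-k(H_0-2\delta)}$. Fix a small $\varepsilon>0$. Call the codebooks *regular* if, for all $i$, $\bar x_i$ and $q_{-i}$,

$$\big|\mathcal C_i\cap(\bar x_i+\mathcal T_i(q_{-i}))\big|=(1\pm\varepsilon)\,p\,|\mathcal T_i(q_{-i})|. \tag{19}$$

Here $1\pm\varepsilon$ denotes a number in $[1-\varepsilon,1+\varepsilon]$. There are $e^{O(k)}$ conditions, and each nontrivial count is binomial with mean at least $e^{k\delta}$. By Chernoff's bound, the codebooks are regular with probability tending to one.

*3) Encoding:* For $u_S\in\prod_{i\in S}\mathcal C_i$ define

$$\nu_S(u_S|x_S)=p^{-|S|}f_S(u_S-\bar x_S),\qquad \nu_\emptyset=1.$$

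Suppose the codebooks are regular, and let $i\notin S$. Dividing (19) by $|\mathcal T|$ and summing over the $q_j$ with $j\notin S\cup\{i\}$ gives

$$\sum_{u_i\in\mathcal C_i}\nu_{S\cup\{i\}}(u_S,u_i|x_S,x_i)=(1\pm\varepsilon)\,\nu_S(u_S|x_S). \tag{20}$$

Write $\nu$ for $\nu_S$ when $S$ is the full set. Apply Lemma 8 below with $\eta=\delta/(4n)$, taking $\varepsilon\le\eta$ small enough for that lemma. It gives an exactly no-signaling law that outputs, for each observer, a codeword or an erasure. Its restriction to outcomes without erasures is $(1-\eta)^n\nu$. By (20), an erasure occurs with probability at most $1-(1-\eta)^n(1-\varepsilon)^n\le\delta/2$.

For each observer, give every word an independent uniform label among $\lceil e^{kr}\rceil$ values, where

$$r=\frac{H(\bar U)}n-H_0+4\delta>0.$$

Each observer sends the label of its codeword, or an erasure symbol. This local relabeling preserves no-signaling. By (18), the sum-rate is at most $R^\star(\rho)+(4n+1)\delta+o(1)$, which is below $R$ for small $\delta$.

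*4) Decoding:* Let $\mathcal A$ consist of the tuples $u$ whose joint type lies in a small fixed neighborhood of the law of $\bar U$. By (16), we can choose the neighborhood so that, for large $k$, each $u_{S^c}$ has at most $e^{k(|S|H(\bar U)/n+\delta)}$ completions in $\mathcal A$. The estimator looks for a unique tuple of codewords in $\mathcal A$ with the received labels and applies $\ell$ to it. If it finds none or several, it outputs zero.

Call a tuple of codewords $u$ *bad* in any of the following cases:

- $u\notin\mathcal A$;
- $k^{-1}|\theta-\ell(u)|^2>D^\star(\rho)+2\delta$;
- another tuple of codewords in $\mathcal A$ has the same labels.

We average the $\nu(\cdot|X)$-mass of the bad tuples over the source, the codebooks and the labels.

A given tuple belongs to the codebooks with probability $p^n$, which cancels the factor $p^{-n}$ in $\nu$. The first two cases are therefore evaluated at $u=\bar X+\widetilde Q$, where $\widetilde Q\sim f$ is independent of the source. Their probabilities vanish by (18) and the law of large numbers, applied conditionally on $\widetilde Q$.

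Conditioning on the inclusion of $u$ does not affect other words. Grouping the competing tuples by the set $S$ on which they differ from $u$, the third case contributes at most

$$\sum_{S\ne\emptyset}e^{k(|S|H(\bar U)/n+\delta)}\left(pe^{-kr}\right)^{|S|}\le2^ne^{-k\delta}.$$

By Markov's inequality there are regular codebooks and labels for which the bad mass, averaged over the source, tends to zero. With the bound on erasures, this gives (17). $\square$

The following lemma turns approximately consistent marginals into exact ones. Abort symbols serve a similar purpose in the theory of no-signaling games [22].

**Lemma 8:** Let $\nu_S(u_S|x_S)\ge0$ satisfy $\nu_\emptyset=1$ and (20). Let $0<\eta\le1/2$, and suppose that $\varepsilon'=(1+\varepsilon)^n-1$ is at most $(\eta/2)^n$. Then there is a no-signaling law $P$ on $\prod_i(\mathcal C_i\cup\{\bot\})$ that equals $(1-\eta)^n\nu$ on $\prod_i\mathcal C_i$.

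*Proof of Lemma 8:* To the outcome equal to $u_S$ on $S$ and to $\bot$ elsewhere, assign the weight

$$P(u_S,\bot_{S^c}|x)=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}(1-\eta)^{|S'|}\sum_{u_{S'\setminus S}}\nu_{S'}(u_{S'}|x_{S'}). \tag{21}$$

When $S$ is the full set, this is $(1-\eta)^n\nu$. By repeated use of (20), each inner sum is $(1\pm\varepsilon')\nu_S$. Hence (21) is at least

$$\nu_S\left[(1-\eta)^{|S|}\eta^{n-|S|}-2^n\varepsilon'\right]\ge0.$$

Now sum over the output of observer $i$, including $\bot$. The terms with $i\in S'$ cancel. What remains is (21) for the other $n-1$ observers, which does not involve $x_i$. This is the no-signaling condition. Summing out all observers in turn shows that the total weight is $\nu_\emptyset=1$. $\square$

### D. Estimation from Entangled Measurements

The same test channel can be realized in quantum mechanics at a bounded extra cost. The observers share a state whose amplitude approximates the square root of the density of $Q$, and each samples it on a shifted lattice. The random shift is the usual subtractive dither [23]. Encoding the inputs in the phases of a shared state is the idea behind [12].

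**Theorem 9:** For every $\rho>0$ and $R\ge R^\star(\rho)+n\log(e/2)$, we have $D_{\rm ent}(R)\le D^\star(\rho)$, using equal rates. Consequently, for every $R>0$ with $R\ge\sigma^2/\sigma_\theta^2-1$,

$$D_{\rm ent}\big(R+n\log(e/2)\big)\ \le\ D_{\rm ns}(R)\ \le\ D_{\rm ent}(R).$$

*Proof:* The second claim follows from the first and Theorem 1. For the first, by continuity we may assume that the inequality on $R$ is strict.

*1) The shared state:* Let $\psi_0$ be the square root of the density of $\mathcal N(0,\Sigma\otimes I_k)$. Under the Fourier transform with kernel $e^{-2\pi\mathrm i\,\omega\cdot q}$, the function $|\widehat\psi_0|^2$ is a Gaussian density with covariance $(16\pi^2)^{-1}\Sigma^{-1}\otimes I_k$. Each observer's marginal is $\mathcal N(0,\kappa I_k)$ with $\kappa=1/(16\pi^2\gamma)$.

By Poltyrev's theorem [24], for every $\delta>0$ there are lattices in $\mathbb R^k$ of covolume $(2\pi e\kappa)^{k/2}e^{k\delta}$ whose Voronoi cells $\mathcal V$ have $\mathcal N(0,\kappa I_k)$-probability tending to one. Let $\Lambda$ be the dual lattice. Its covolume is

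$$V=\frac1{\mathrm{vol}(\mathcal V)}=(2\pi e\gamma)^{k/2}(2/e)^ke^{-k\delta}. \tag{22}$$

Each observer holds the space $L^2(\mathcal V)$. The shared state is the normalized restriction of $\widehat\psi_0$ to $\mathcal V^n$. Let $\psi_1$ be its inverse Fourier transform. By Plancherel's theorem and a union bound, $\|\psi_1-\psi_0\|_{L^2}\to0$.

*2) The measurement:* Put $e_z(\omega)=\sqrt V e^{-2\pi\mathrm i\,\omega\cdot z}$. As $z$ ranges over any coset of $\Lambda$, these functions form an orthonormal basis of $L^2(\mathcal V)$.

Let $W_1,\ldots,W_n$ be public, independent and uniform on a fundamental cell of $\Lambda$. Observer $i$ measures in the basis $\{e_{u-X_i}:u\in W_i+\Lambda\}$ and calls the outcome $U_i$. Then

$$\mathbb P(U=u\,|\,X=x,W=w)=V^n|\psi_1(u-x)|^2.$$

After averaging over $W$, the vector $U-X$ has density $|\psi_1|^2$ and is independent of $(\theta,X)$. The law of $(\theta,U)$ is therefore within $o(1)$, in total variation, of $k$ independent copies of the Gaussian pair in Subsection C.

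*3) Decoding:* Each observer sends a public random label of the lattice point $U_i-W_i$. Labels are independent and uniform among $\lceil e^{kr}\rceil$ values, where

$$r=\frac{R^\star(\rho)}n+\log\frac e2+4\delta.$$

Let $\mathcal A$ be the set on which the normalized Gaussian log-densities of all subvectors $u_S$ are within $\delta$ of their means. Then $\mathbb P(U\in\mathcal A)\to1$. By (16), the section of $\mathcal A$ at any $u_{S^c}$ has volume at most $e^{k(|S|h(U)/n+2\delta)}$, where $h(U)$ is the single-symbol entropy in (15).

The choice of bases by the observers in $S$ does not affect the law of the other outcomes. Thus $W_S$ is independent of $U_{S^c}$. It follows that the expected number of points of $\prod_{i\in S}(W_i+\Lambda)$ in the section at $U_{S^c}$ is at most this volume bound divided by $V^{|S|}$.

By (15) and (22), the probability that another candidate in $\mathcal A$ has the received labels is at most

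$$\sum_{S\ne\emptyset}e^{k(|S|h(U)/n+2\delta)}\left(Ve^{kr}\right)^{-|S|}\le2^ne^{-k\delta}.$$

The estimator therefore recovers $U$ with probability tending to one, and $\ell(U)$ satisfies (17). $\square$

The loss in Theorem 9 is $\log_2(e/2)<0.443$ bit per observer, whatever the value of $n$. The loss of local codes has no such bound. By (3) and (7), $R_{\rm loc}(c)-R^\star(\rho)$ tends to $\frac n2\log n$ as $\rho\to\infty$, which is $\frac12\log_2n$ bits per observer.

**Example 1:** Take one bit per observer and source symbol, so that $R=n\log2$. Local codes have excess distortion asymptotic to $\sigma^2/(3n)$, which gives the factor $4/3$ of [1]. By Corollary 2 and Theorem 9, the excess is asymptotic to $\sigma^2/n^2$ for no-signaling codes, and is asymptotically between $\sigma^2/n^2$ and $4.5\sigma^2/n^2$ for entangled codes. For $n=100$ and $\sigma=\sigma_\theta=1$, the formulas give the following values.

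| Encoders | $n\times$ MSE |
|---|---|
| Local | $1.335$ |
| Entangled | at most $1.039$ |
| No-signaling | $1.001$ |
| Unquantized | $0.990$ |

### E. Remaining Cases

Some restriction on the rate in Theorem 1 is necessary. Consider the relative reduction in distortion per unit rate, $(1-D^\star(\rho)/\sigma_\theta^2)/R^\star(\rho)$. It tends to $2s/(1+s)$ as $\rho\to0$, which is below $0.02$ for $s=0.01$. For the same $s$ and large $n$, it exceeds $0.05$ at $\rho=10$. Using the code for $\rho=10$ on a small fraction of the symbols then improves on (4)–(5) at low rates. Theorems 3 and 7 remain valid below the threshold, but we have not determined $D_{\rm ns}$ throughout that range.

We have also not determined $D_{\rm ent}$ exactly, nor treated unequal noise variances. Finally, both constructions use long blocks. For a single mean and exactly one bit per observer, the results above supply only the lower bound.
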